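\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Optimal Exponential Rates from Gain Bounds\\ for Lur'e Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\ell_2$ gain of $\gamma$ from disturbance to state guarantees exponential decay with a time constant of order $\gamma^2$, whereas order $\gamma$ holds for linear systems. This work shows that the square is unavoidable even for one fixed stable single-input single-output plant in feedback with one static piecewise affine nonlinearity, of uniformly bounded slope but not monotone. A bounded number of pieces per octave makes the asymptotic decay this slow, and a bounded number of pieces in total produces a transient this long. We also find the exact best rate implied by the gain when the order is unrestricted. It is $\min\{\gamma-\gamma^{-1},\sqrt{1-\gamma^{-2}}\}$, so the rate of Boczar, Lessard, Packard, and Recht is optimal precisely when $\gamma\ge\sqrt2$. In contrast, a gain bound certified by a storage function from a fixed semialgebraic family always yields a time constant of order $\gamma$.
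\end{abstract}

\section{Introduction}

Robust stability analysis usually ends with a bound on a gain, while applications often call for a decay rate. Megretski and Rantzer~\cite[Prop.~1]{mr} showed how to pass from the first to the second. Boczar, Lessard, Packard, and Recht~\cite[Sec.~5]{blpr} made this explicit in discrete time: an $\ell_2$ gain of $\gamma$ implies the rate $\sqrt{1-\gamma^{-2}}$. This rate was very pessimistic in their examples, which is their reason for certifying rates directly with integral quadratic constraints (IQCs).

In this paper, we determine how far the conversion from gain to rate can be improved. One might expect the bad cases to need many states, or a vector nonlinearity that becomes more intricate as $\gamma$ grows. Our main result (Theorem~\ref{thm:main}) is that neither is needed. Time constants of order $\gamma^2$ occur for a single stable plant with one scalar Lipschitz nonlinearity, whose slope and number of affine pieces per octave are bounded independently of $\gamma$.

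Two further results complete the picture. For unrestricted order, we compute the best possible rate for each $\gamma>1$ (Theorem~\ref{thm:exact}). When the gain is certified by a semialgebraic storage function of fixed complexity, we improve the time constant from order $\gamma^2$ to order $\gamma$ (Theorem~\ref{thm:sa}).

\paragraph*{A special case} Suppose $x_{k+1}=Ax_k+g_k$ has gain $\gamma$, and let $\mu$ be an eigenvalue of $A$. At a point $z$ of the unit circle nearest to $\mu$, we have $\gamma\ge\|(zI-A)^{-1}\|\ge1/(1-|\mu|)$. Hence $|\mu|\le1-1/\gamma$. In the time domain, a mode that lasts $T$ steps can be kept alive by an input of size $1/T$, which spends energy $1/T$ per lifetime.

A system with time constant $T$ and gain only $\sqrt T$ must behave very differently. Doubling the life of a transient must cost energy of order one. The system must therefore count $T$ steps, and finish on schedule despite adversarial errors of order $T^{-1/2}$ at every step.

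Our key observation is that a piecewise affine map of fixed size can do this. It stores the digits of a counter in a Cantor set, and rechecks the important digits more often than the unimportant ones. A linear oscillator in the plant then lets one scalar nonlinearity evaluate this map, one gate at a time.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} presents the main result. The exact conversion is derived in Section~\ref{sec:exact}, and certified gains are treated in Section~\ref{sec:sa}. We conclude in Section~\ref{sec:conc}. The two longer proofs are in the Appendix.

\paragraph*{Related work} The closest results are the conversions in~\cite{mr,blpr}; see also~\cite[Sec.~6.3]{vid}. Khong, Su, and Zhao~\cite{ksz} derive exponential convergence from IQC stability conditions, and direct rate certificates are developed in~\cite{lrp,hs,zsc}. These works bound the rate from above. Chitour, Mason, and Prandi~\cite{cmp} relate worst-case rates and gains for a class of linear time-varying systems. We know of no published example showing that the quadratic loss is necessary for Lur'e systems.

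Several ideas in our proofs come from elsewhere. Storing symbol streams in Cantor sets is standard in analog computation~\cite{moore,ss}. Correcting errors on a hierarchy of time scales is the principle behind G\'acs's reliable automata~\cite{gacs}, and our self-copying words resemble Toeplitz sequences~\cite{jk}. The Lyapunov function of our counter is flat on a fractal set, as in Whitney's example~\cite{whitney}. Section~\ref{sec:sa} adapts Kurdyka's selection of a nearly critical point on each level set~\cite{kurdyka}.

\section{Notation and preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_2$ norm. The projections of $\R$ onto $[-1,1]$ and $[0,1]$ are $\sat$ and $\clip$. Consider
\begin{equation}\label{eq:sys}
x_{k+1}=\phi(x_k)+g_k,\qquad \phi:\R^n\to\R^n,\quad\phi(0)=0 .
\end{equation}
The system has \emph{gain at most $\gamma$} if $\|x\|\le\gamma\|g\|$ whenever $x_0=0$ and $g\in\ell_2$. An \emph{orbit} is a trajectory with $g=0$. The system has \emph{rate $\rho$} if for some $\kappa$ all orbits satisfy $|x_k|\le\kappa\rho^k|x_0|$. The corresponding \emph{time constant} is $1/\log(1/\rho)$.

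A \emph{Lur'e system} has $\phi(x)=Ax+B\Delta(Cx)$ with $\Delta$ static. Its plant $(A,B,C)$ is \emph{stable} if $A$ has spectral radius below one. The conversion we study is the following.

\begin{lem}[{\cite[Sec.~5]{blpr}}]\label{lem:blpr}
If \eqref{eq:sys} has gain at most $\gamma$, then every orbit satisfies $|x_k|\le\gamma(1-\gamma^{-2})^{k/2}|x_0|$.
\end{lem}

We will use three classical facts.
\begin{itemize}
\item \emph{Hoffman's bound}~\cite{hoffman}. The distance from $z$ to a nonempty polyhedron $\{Hz\le h\}$ is at most $K\max_i(Hz-h)_i^+$, where $K$ depends only on $H$.
\item \emph{The maximal inequality}~\cite{hl}. If $r_k\ge0$ and $R_k=\sup_{n\ge1}\frac1n\sum_{j=0}^{n-1}r_{k+j}$, then $\|R\|\le K\|r\|$ for an absolute constant $K$.
\item \emph{Semialgebraic choice and monotonicity}~\cite[Chs.~3 and~6]{vdd}. A semialgebraic family of nonempty sets has a semialgebraic selection. In a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is monotone.
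\end{itemize}

\section{Loops with one scalar nonlinearity}\label{sec:main}

We first describe the counting device, and then place it in a feedback loop.

\begin{defn}[Circuit]
A \emph{circuit} with input $z\in[-1,1]^d$, weights $W$, and biases $\beta$ consists of $J\ge2d+1$ gates
\[
o_i=z^{(i)}\quad(i\le d),\qquad o_i=\sat\Bigl(\beta_i+\sum_{j<i}W_{ij}o_j\Bigr)\quad(d<i\le J).
\]
The last $d+1$ gates form its outputs $F(z)\in[-1,1]^d$ and $q(z)$.
\end{defn}

\begin{prop}[Robust timer]\label{prop:timer}
There are fixed $d$, $J$, $W$, and $K$ with the following property. For every integer $L\ge1$ there are an integer $T\in[L2^{16L},2L2^{16L}]$ and biases in $[-K,K]$ such that $0\le q\le1$ and:
\begin{enumerate}[i)]
\item the orbit $z_{k+1}=F(z_k)$ from $z_0=0$ has $q(z_k)=0$ for $k<T-1$, $q(z_{T-1})=1$, and $z_T=0$;
\item every sequence $z_0,\dots,z_N$ in $[-1,1]^d$ satisfies
\[
N\le KT\Bigl(1+\sum_{k<N}\bigl(|z_{k+1}-F(z_k)|^2+q(z_k)^2\bigr)\Bigr).
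\]
\end{enumerate}
\end{prop}
\begin{proof}
The circuit counts down from $2^{16L}-1$. Setting the count back by a given fraction of its range costs a proportional amount of energy. The full proof is in Appendix~\ref{app:timer}.
\end{proof}

\begin{thm}[Quadratic time constant]\label{thm:main}
There exist a stable single-input single-output plant $(A,B,C)$ and constants $K$ and $\lambda\in(0,1)$ with the following property. For every $\gamma\ge K$, and for each of the two types below, there is a $K$-Lipschitz function $\Delta:\R\to\R$ of that type with $\Delta(0)=0$ for which the Lur'e system has gain at most $\gamma$.
\begin{enumerate}[(a)]
\item $\Delta(\lambda y)=\lambda\Delta(y)$, $\Delta$ has at most $K$ affine pieces on $\lambda\le|y|\le1$, and some nonzero orbit satisfies
\[
|x_k|\ge\tfrac12e^{-Kk/\gamma^2}|x_0|\qquad\text{for all }k.
\]
\item $\Delta$ has at most $K$ affine pieces on all of $\R$, and some nonzero orbit satisfies
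\[
|x_k|\ge\tfrac12|x_0|\qquad\text{for all }k\le\gamma^2/K.
\]
\end{enumerate}
\end{thm}
\begin{proof}
An oscillator in the plant sweeps the input of $\Delta$ through a list of short intervals, and on each of them $\Delta$ evaluates one gate of the timer. Any departure from this schedule drains energy from the oscillator. The full proof is in Appendix~\ref{app:loop}.
\end{proof}

By part (a), the time constant in Lemma~\ref{lem:blpr} is optimal up to a constant factor for this one plant. In part (b), any estimate $|x_k|\le\kappa\rho^k|x_0|$ must have $1-\rho=O(\gamma^{-2}\log2\kappa)$. In particular, the linear rate $1-1/\gamma$ would need a prefactor exponential in $\gamma$.

\begin{rem}
These nonlinearities lie in the sector $[-K,K]$, but they are not monotone. The loop shift $\Delta(y)\mapsto\Delta(y)+Ky$, $A\mapsto A-KBC$ makes them slope-restricted on $[0,2K]$ without changing $\phi$. We do not claim that the shifted plant is stable.
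\end{rem}

\section{The exact conversion}\label{sec:exact}

If the order may grow, the constant can be found as well. For $\gamma>1$, define
\[
\rho_\star(\gamma)=\min\bigl\{\gamma-\gamma^{-1},\ \sqrt{1-\gamma^{-2}}\bigr\}.
\]
This equals the rate of Lemma~\ref{lem:blpr} when $\gamma\ge\sqrt2$, and is strictly smaller otherwise.

\begin{thm}[Optimal rate]\label{thm:exact}
Let $\gamma>1$. Every system \eqref{eq:sys} with gain at most $\gamma$ has rate $\rho_\star(\gamma)$. Conversely, for each $0<\rho<\rho_\star(\gamma)$ there is a Lur'e system with gain at most $\gamma$ and an orbit with $|x_k|=\rho^k$. It has $A=0$ and a repeated monotone slope-restricted scalar nonlinearity. Its order and slope bound depend on $\rho$ and $\gamma$.
\end{thm}
\begin{proof}
Put $c=\gamma^2$. Let $S(z)\in[0,\infty]$ be the supremum of $\sum_{k\ge1}|x_k|^2-c\|g\|^2$ over $g\in\ell_2$, where $x_1=z+g_0$ and \eqref{eq:sys} holds for $k\ge1$. Then $S(0)=0$. Choosing $g_0=x-z$ gives
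\begin{equation}\label{eq:dp}
S(z)\ge|x|^2-c|x-z|^2+S(\phi(x))\qquad\text{for all }x,z.
\end{equation}
The choices $z=0$, $z=x$, and $x=cz/(c-1)$ yield, respectively,
\[
S(\phi(x))\le(c-1)|x|^2,\qquad S(x)\ge|x|^2+S(\phi(x)),\qquad S(z)\ge\tfrac{c}{c-1}|z|^2 .
\]
The first two give $S(\phi(x))\le\frac{c-1}{c}S(x)$. The first and third give $S(\phi(x))\le\frac{(c-1)^2}{c}S(x)$. So along an orbit, $|x_k|^2\le S(x_k)\le\rho_\star^{2(k-1)}(c-1)|x_0|^2$ for $k\ge1$.

For the converse, take $\kappa<c-1$ close to $c-1$, then $\beta<1$ close to $1$, then $n$ large. Since $\rho<\rho_\star$, we can arrange that $\rho^n<\beta^2$ and
\begin{equation}\label{eq:three}
\frac{c\rho^2}{c-1}\le\kappa,\qquad(\beta^{-2}+\kappa)\rho^2\le\kappa,\qquad\beta^{-2}+\kappa\le c(\beta-\rho^n)^2 .
\end{equation}
Define a staircase $\chi$, slope-restricted on $[0,1/(1-\beta)]$, and maps $\psi_0,\dots,\psi_{n-1}$ by
\[
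\chi(t)=\sum_{a\in\rho^{n\Z}}a\clip\Bigl(\frac{t-\beta a}{(1-\beta)a}\Bigr),\qquad
\psi_i(t)=\rho^{i+1}\bigl(\chi(\rho^{-i}t)-\chi(\beta\rho^{-i}t)\bigr).
\]
For each $a\in\rho^{i+n\Z}$, the graph of $\psi_i$ is a tent over the \emph{window} $[\beta a,a/\beta]$ with peak $\psi_i(a)=\rho a$. Elsewhere $\psi_i=0$. Let $\phi(x)^{(i+1)}=\psi_i(x^{(i)})$, with indices modulo $n$. This is a Lur'e system with $2n$ copies of $\chi$, and $x_k=\rho^ke_{k\bmod n}$ is an orbit.

Let $S_i=\kappa a^2$ on the window of $a\in\rho^{i+n\Z}$, and $S_i=0$ elsewhere. We claim that
\begin{equation}\label{eq:ring}
s^2+S_{i+1}(s)-c(s-\psi_i(t))^2\le S_i(t)\qquad\text{for all }s,t\in\R.
\end{equation}
If $s$ is in no window, the left side is at most $\frac{c}{c-1}\psi_i(t)^2$, and the first inequality in \eqref{eq:three} applies. Now let $s$ be in the window of $a'$. If $t$ is in the window of some $a\ge a'/\rho$, the second inequality applies. Otherwise $0\le\psi_i(t)\le\rho^na'$, and the third makes the left side nonpositive. Summing \eqref{eq:ring} over coordinates and time gives $\|x\|^2\le c\|g\|^2$.
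\end{proof}

\begin{rem}
If $\phi$ is positively homogeneous, then $S(tz)=t^2S(z)$ for $t>0$. Taking $x=\gamma z/(\gamma-1)$ in \eqref{eq:dp} gives $S(\phi(z))\le(1-1/\gamma)^2S(z)$, which is the linear rate. Theorem~\ref{thm:main}(a) shows that homogeneity under a discrete group of scalings is not enough for this.
\end{rem}

\section{Exponential rates from certified gain bounds}\label{sec:sa}

In practice, a gain bound comes with a certificate. We say that $V:\R^n\to[0,\infty)$ \emph{certifies the gain $\gamma$} if $V(0)=0$ and
\begin{equation}\label{eq:diss}
V(\phi(x)+g)\le V(x)-|x|^2+\gamma^2|g|^2\qquad\text{for all }x,g.
\end{equation}
A family $\{V_p\}$ is \emph{semialgebraic} if the set of triples $(p,x,V_p(x))$ is. Examples are the quadratic forms, the piecewise quadratic functions on partitions by a fixed number of hyperplanes, and the rational functions of fixed degree. Storage functions that also depend on the state of a multiplier are not covered by this definition.

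\begin{thm}[Linear time constant]\label{thm:sa}
For every semialgebraic family there is a constant $K$ with the following property. If a member of the family certifies the gain $\gamma$ for a system \eqref{eq:sys}, then all orbits satisfy
\[
|x_k|\le2\gamma^2e^{-k/(K\gamma)}|x_0| .
\]
\end{thm}
\begin{proof}
Let $f=V/\gamma^2$. By \eqref{eq:diss}, $\gamma^{-2}|x|^2\le f(x)\le|x|^2$. Define $m(x)\in[0,\infty]$ by
\[
m(x)^2=\gamma^{-2}|x|^2+\sup_g\bigl(f(x+g)-f(x)-|g|^2\bigr).
\]
Take an orbit with $x_k\ne0$. The values $t_i=f(x_i)$ decrease, and \eqref{eq:diss} gives
\begin{equation}\label{eq:drop}
m(x_i)^2\le t_{i-1}-t_{i+1}\qquad(i\ge1).
\end{equation}
On each level set $\{f=t\}$, $t>0$, where $m$ is somewhere finite, select a point $\xi(t)$ at which $m$ is at most twice its infimum. This infimum is at least $\sqrt t/\gamma$, so such a point exists. The selection can be made semialgebraic in $(p,\gamma,t)$. Its domain then splits into $O(1)$ pieces on which $m(\xi)$, $|\xi|$, and all coordinates of $\xi$ are monotone.

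For $1\le i\le k$, the points $\xi_i=\xi(t_i)$ satisfy
\[
\sqrt{t_k}\le|\xi_i|\le\gamma\sqrt{t_0},\qquad\sqrt{t_k}/\gamma\le m(\xi_i)\le2\sqrt{t_0}.
\]
Cut $\{1,\dots,k\}$ wherever the piece changes, or $|\xi_i|$ or $m(\xi_i)$ crosses a power of two. This leaves $O(\Lambda)$ intervals, where $\Lambda=1+\log(\gamma^2t_0/t_k)$. On an interval with $|\xi_i|\in[R,2R)$, cut again wherever a coordinate crosses a multiple of $R/(\gamma\sqrt n)$. There are now $O(\gamma\Lambda)$ intervals.

Let $\{i,\dots,j\}$ be one of them. Since $|\xi_i-\xi_j|\le|\xi_j|/\gamma$, the definition of $m$ gives $t_i-t_j\le m(\xi_j)^2$. For $i<l<j$, \eqref{eq:drop} gives $t_{l-1}-t_{l+1}\ge m(\xi_l)^2/4\ge m(\xi_j)^2/16$. Summing over $l$ shows that $j-i\le33$. Hence $k=O(\gamma\Lambda)$. The result follows on solving for $t_k$ and using $|x_k|^2\le\gamma^2t_k$ and $t_0\le|x_0|^2$.
\end{proof}

Comparing this decay with Theorem~\ref{thm:main}(a) gives a lower bound for gain certificates.

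\begin{cor}
Fix a semialgebraic family. For the loops of Theorem~\ref{thm:main}(a), whose gain is at most $\gamma$, no member of the family certifies a gain below $\gamma^2/K'$. Here $K'$ depends only on the family.
\end{cor}

\section{Conclusion}\label{sec:conc}

For $\gamma\ge\sqrt2$, the rate $\sqrt{1-\gamma^{-2}}$ is all that a gain of $\gamma$ guarantees. Its time constant has the right order even for one fixed plant and one scalar piecewise affine nonlinearity. A better conversion must therefore use more than the value of the gain, and a semialgebraic certificate of fixed complexity is enough.

The order of our plant is a very large absolute constant. We have not determined the least possible order, nor whether Theorem~\ref{thm:main} holds with a stable plant and a monotone nonlinearity simultaneously.

\appendix
\section{Appendix}

Notation is local to each of the two proofs. All constants are independent of $L$, and $K$ may change from line to line.

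\subsection{Proof of Proposition~\ref{prop:timer}}\label{app:timer}

In this proof, vectors carry the maximum norm.

\subsubsection{Self-copying words}

Let $\alpha=(\sqrt5-1)/2$, and let $\alpha_k$ be the fractional part of $k\alpha$. We need two properties of this rotation.
\begin{enumerate}[(R1)]
\item $\dist(k\alpha,\Z)\ge1/(3k)$ for $k\ge1$.
\item For every $\theta$ and $0<\epsilon\le1/4$, some $j\ge0$ with $j+1\le6/\epsilon$ has $\theta+j\alpha\in[\epsilon,2\epsilon]+\Z$.
\end{enumerate}
For (R1), if $p$ is the integer nearest to $k\alpha$, then $1\le|p^2+pk-k^2|=|p-k\alpha|\,|p+k/\alpha|\le3k|p-k\alpha|$. For (R2), take a Fibonacci number $n\in[3/\epsilon,6/\epsilon]$. The points $j\alpha$ with $0\le j<n$ lie within $1/n$ of distinct multiples of $1/n$ modulo one. So they come within $3/(2n)\le\epsilon/2$ of every point of the circle.

For $k\ge1$, let $\ell(k)$ be the number of integers $j\ge0$ with $\alpha_k<4^{-j}/9$. Define the \emph{window} $I_k=[k,k+\ell(k))$. A position $j\ge0$ is \emph{free} if it lies in no window. By (R1), at most $3n\epsilon$ of $\alpha_1,\dots,\alpha_{n-1}$ are below $\epsilon$, so $\sum_{k<n}\ell(k)\le4n/9$. The free positions $0=p_0<p_1<\cdots$ therefore satisfy $p_i\le2i$.

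\begin{lem}\label{lem:copy}
Every assignment of symbols to the free positions extends to a word $(d_j)$ such that $d_{k+i}=d_i$ whenever $k\ge1$ and $0\le i<\ell(k)$.
\end{lem}
\begin{proof}
Define $d_j=d_{j-k}$ for $j\in I_k$, by induction on $j$. We must check consistency when $j\in I_k\cap I_{k'}$ with $k<k'$. We have $k'-k<\ell(k)$ and $\alpha_k<1/(9\ell(k))$, so (R1) gives $|\alpha_{k'}-\alpha_k|>\alpha_k$. Hence $\alpha_{k'}>\alpha_k$ and $\alpha_{k'-k}=\alpha_{k'}-\alpha_k$. It follows that $\ell(k'-k)\ge\ell(k')$, so $j-k\in I_{k'-k}$. By induction, $d_{j-k}=d_{j-k'}$.
\end{proof}

\subsubsection{A nondeterministic counter}

Set $b=2^{16}$, $P=p_L\in[L,2L]$, and $T=Pb^L$. Identify $d\in\{0,1\}^{16}$ with a base-$b$ digit $\langle d\rangle$. Let $\mu^*$ be the $P$-periodic indicator sequence of $\{p_0,\dots,p_{L-1}\}$, and put $u^*=\sum_{j\ge0}4^{-j}\mu^*_j$.

The state consists of a clock $\theta\in[0,1]$, a memory $m\in[-2,2]^{16}$, and stream registers $s=(w,w',u,v)\in[-2,2]^{16+16+1+1}$. A \emph{letter} consists of a mode (\emph{hold} or \emph{tick}), bits $e,\mu$, and digits $d,d'$. It determines
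\[
\sigma=\mu\sgn(\langle d'\rangle-\langle d\rangle),\qquad\tau=(d,d',\mu,\sigma).
\]
Every letter updates $s^+=4(s-\tau)$. Its guards and remaining updates are
\[
\begin{array}{lll}
\text{hold:}&\theta\ge1/(3P),\quad|m-w|\le12\theta;&\quad\theta^+=\theta+\alpha-e,\quad m^+=m,\\[2pt]
\text{tick:}&m=w',\quad u=u^*,\quad v\ge2\cdot4^{-P};&\quad\theta^+=\alpha,\quad m^+=w.
\end{array}
\]
A \emph{run} of length $N$ is a sequence of $N+1$ states and $N$ letters that satisfies the guards. Its error $r_k$ is the distance from state $k+1$ to the update of state $k$.

\begin{lem}\label{lem:exactrun}
There is a run of length $T-1$ with no errors.
\end{lem}
\begin{proof}
For $0\le a<b^L$, place the digits of $a$, most significant first, at $p_0,\dots,p_{L-1}$. Lemma~\ref{lem:copy} completes them to a word $D(a)$ of length $P$. Since $P$ is free, every window that starts inside this word also ends inside it.

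Let $(d_k)_{k\ge0}$ be $D(b^L-1)\cdots D(1)D(0)$ followed by zeros. Set $d'_k=d_{k-P}$ (zero for $k<P$), $\mu_k=\mu^*_k$, and $s_k=\sum_{j\ge0}4^{-j}\tau_{k+j}$. For $k=iP+j$ with $1\le j\le P$, set $\theta_k=\alpha_j$ and $m_k=w_{iP}$. We use the states $k=1,\dots,T$, tick at the multiples of $P$, and choose $e$ to reduce the clock modulo one. All updates are then exact.

At a hold, (R1) gives $\theta_k\ge1/(3P)$. Also $m_k$ and $w_k$ share their first $\ell(j)$ digits, so $|m_k-w_k|\le\frac434^{-\ell(j)}\le12\alpha_j$. At a tick, $m_k=w'_k$ and $u_k=u^*$. The first nonzero $\sigma_{k+j}$ equals $1$ and has $j<P$, so $v_k\ge\frac234^{1-P}\ge2\cdot4^{-P}$.
\end{proof}

\begin{lem}\label{lem:robust}
Every run satisfies $N\le KT(1+\sum_{k<N}r_k^2)$.
\end{lem}
\begin{proof}
Number the states from $0$ to $N$. Set $r_N=1$, $r_k=0$ for $k>N$, and $\tau_k=0$ for $k\ge N$. Let $R_k$ be the maximal function of Section~\ref{sec:prelim}. It suffices to prove $N\le KT\|R\|^2$. Note that $\|R\|\ge1$, that $R_k\le K$, and that $r_{k+j}\le R_{k+j}\le(j+1)R_k$.

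Define the ideal streams $\hat s_k=(\hat w_k,\hat w_k',\hat u_k,\hat v_k)=\sum_j4^{-j}\tau_{k+j}$. Solving the stream update backward gives
\begin{equation}\label{eq:stream}
|s_k-\hat s_k|\le2\sum_j4^{-j}r_{k+j}\le4R_k .
\end{equation}
Both $\hat w_k$ and $\hat w'_k$ lie in the Cantor set $\mathcal C=\{\sum_j4^{-j}d_j: d_j\in\{0,1\}^{16}\}$.

\emph{Step 1: checks occur on time.} Let $\sqrt{7R_k}\le\epsilon\le1/4$. We claim that for some $j$ with $j+1\le6/\epsilon$, steps $k,\dots,k+j-1$ are holds, and step $k+j<N$ is either a tick or a hold with $\theta_{k+j}\le3\epsilon$.

Take $j$ from (R2) with $\theta=\theta_k$. Then $r_k+\dots+r_{k+j}\le(j+1)R_k<\epsilon$. Since $r_N=1$, we have $k+j<N$. If there is a tick among these steps, stop at the first one. Otherwise $\theta_{k+j}$ is within $\epsilon$ of $[\epsilon,2\epsilon]$ modulo one, strictly, so it lies in $(0,3\epsilon)$. This proves the claim.

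The memory moves by at most $\epsilon$ before step $k+j$. The guard at that step and \eqref{eq:stream} therefore give $\dist(m_k,\mathcal C)\le\epsilon+36\epsilon+4R_{k+j}\le41\epsilon$. Taking $\epsilon=\sqrt{7R_k}$, we obtain
\begin{equation}\label{eq:near}
\dist(m_k,\mathcal C)\le K\sqrt{R_k}.
\end{equation}
When $\sqrt{7R_k}>1/4$, this bound is trivial.

\emph{Step 2: a hold barely changes the count.} Define $V:\mathcal C\to[0,1)$ by
\[
V\Bigl(\sum_j4^{-j}d_j\Bigr)=\sum_{i<L}b^{-i-1}\langle d_{p_i}\rangle .
\]
Suppose $i$ is the first index at which two points of $\mathcal C$ have different digits $d_{p_i}$. Their distance is at least $\frac234^{-p_i}$, and their values differ by at most $b^{-i}\le4^{-4p_i}$. Hence
\begin{equation}\label{eq:flat}
|V(y)-V(y')|\le K|y-y'|^4\qquad(y,y'\in\mathcal C).
\end{equation}
Let $V_k$ be the value at a point of $\mathcal C$ nearest to $m_k$. At a hold, \eqref{eq:near} and \eqref{eq:flat} give $V_{k+1}-V_k\le KR_k^2$.

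\emph{Step 3: a tick lowers the count.} At a tick, \eqref{eq:stream} and \eqref{eq:flat} show that $V_k$ and $V_{k+1}$ are within $KR_k^4$ of $V(\hat w'_k)$ and $V(\hat w_k)$, respectively. We claim that
\begin{equation}\label{eq:tick}
V(\hat w_k)-V(\hat w'_k)+b^{-L}\le(6R_k)^4 .
\end{equation}
Since $V$ takes values in $b^{-L}\Z$, we may assume $V(\hat w_k)\ge V(\hat w'_k)$. Let $i<L$ be the first index with $d_{k+p_i}\ne d'_{k+p_i}$, or let $i=L$ if there is none. The left side of \eqref{eq:tick} is at most $b^{-i}\le4^{-4p_i}$. By \eqref{eq:stream}, it suffices to show that $|s_k-\hat s_k|\ge\frac234^{-p_i}$.

If $\mu_{k+j}\ne\mu_j^*$ for some $j\le p_i$, this follows from $u_k=u^*$. Otherwise $\sigma_{k+j}=0$ for all $j<p_i$. When $i<L$, we also have $\sigma_{k+p_i}=-1$, so $\hat v_k\le-\frac234^{-p_i}$. When $i=L$, we have $\hat v_k\le\frac434^{-P}$. In both cases, the guard $v_k\ge2\cdot4^{-P}$ proves the claim.

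Thus $V_{k+1}-V_k\le-b^{-L}+KR_k^2$ at a tick. Summing over all steps, there are at most $Kb^L\|R\|^2$ ticks.

\emph{Step 4: ticks are frequent.} Apply Step 1 with $\epsilon=1/(10P)$. A hold cannot have $\theta\le3\epsilon$. So every $k$ with $R_k\le1/(700P^2)$ is followed by a tick within $60P$ steps. At most $KP^4\|R\|^2$ indices have a larger $R_k$. Since $P^4\le b^L$, we conclude that $N\le KPb^L\|R\|^2$.
\end{proof}

\subsubsection{From the counter to a circuit}

Add a letter \emph{stop}, and number all letters $0,\dots,n-1$. To remove the nondeterminism, add a register $o$. Letter $a$ gets the extra guard $a\le o\le a+\frac12$, and each letter other than \emph{stop} gets the update $o^+=2n(o-a)$.

Append \emph{stop} to the letters $a_k$ of Lemma~\ref{lem:exactrun}, and set $o_k=\sum_{j=0}^{T-k}(2n)^{-j}a_{k+j}$. The new guards and updates hold along that run. Call its first state $z^*$, and let the update of \emph{stop} be the constant $z^*$.

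Each letter now has an affine update $F_a$ and a nonempty polytope $X_a=\{H_az\le h_a\}$, defined by its guards and the ranges of the registers. Only the constant terms depend on $L$, and they are bounded. Let $\nu_a(z)=\max_i(H_az-h_a)_i^+$, so that $\nu_{a'}\ge\frac12$ on $X_a$ for $a'\ne a$. Define
\[
F(z)=\max_a\bigl(F_a(z)-K\nu_a(z)\mathbf 1\bigr),\qquad q(z)=\min\Bigl\{1,\ 2\min_{a\ne\text{stop}}\nu_a(z)\Bigr\},
\]
with the maximum taken coordinatewise. For large $K$, we have $F=F_a$ on $X_a$. Translate $z^*$ to the origin, rescale by a constant so that all $X_a$ and $F_a(X_a)$ lie in the unit cube, and saturate $F$. Then i) holds.

For ii), Hoffman's bound places each $z_k$ within $Kq(z_k)$ of some $X_a$ with $a\ne\text{stop}$. When $q(z_k)=1$, this follows from boundedness instead. Since $F$ is uniformly Lipschitz, these nearby points form a run with
\[
r_k\le K\bigl(|z_{k+1}-F(z_k)|+q(z_k)+q(z_{k+1})\bigr),
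\]
and Lemma~\ref{lem:robust} applies.

Finally, $F$ and $q$ are built from a fixed list of affine operations and positive parts, with uniformly bounded intermediate values. After scaling, gates perform these exactly, because $\sat t=t$ for $|t|\le1$ and $t^+=1+\sat(t-1)$ for $t\le2$. Only the biases depend on $L$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:loop}

\subsubsection{The plant}

Take the circuit of Proposition~\ref{prop:timer}. Set $M=5^{J+2}$, $Q=18M+1$, $\omega=e^{2\pi\mathrm i/Q}$, and $Y_t=\re\omega^t$. Note that $Q$ is odd and that $Y_t\ge\frac12$ for $|t|\le3M$. The loop is
\begin{equation}\label{eq:loop}
\zeta_{k+1}=\omega(\zeta_k-u_k),\qquad y_k=\re\zeta_k+\sum_{j=1}^{Q-1}b_ju_{k-j},\qquad u_k=D(y_k),
\end{equation}
with state $(\zeta_k,u_{k-1},\dots,u_{k-Q+1})\in\mathbb C\times\R^{Q-1}$. Here $b_j=Y_j+ah_j$ for $j\le6M$ and $b_j=ah_j$ otherwise. The constant $a>0$ is small, and the coefficients $h_j$ encode the wiring.

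A \emph{round} consists of $Q$ consecutive times, labeled by the \emph{slots} $t=-3M,\dots,Q-3M-1$. We distinguish:
\begin{itemize}
\item the \emph{gate} slots $-5^{J+1-i}$, for $i=1,\dots,J$;
\item the \emph{brake} slot $0$, and the \emph{balance} slots $c=5^{J+1}$ and $c'=5^{J+2}$;
\item the \emph{echoes}, which are the negatives of the gate and balance slots;
\item the \emph{sensor} slots $\pm3M$.
\end{itemize}
All other slots are \emph{idle}. Echoes have to be tracked because $Y_{-t}=Y_t$.

To \emph{link} slot $s$ to a later slot $t$ of the same round with a given weight, we set $h_{t-s}$ equal to that weight. To link it to a slot $t<s$ of the next round, we set $h_{Q+t-s}$. We make the following links, and set all other $h_j$ to zero.
\begin{itemize}
\item Gate $j$ is linked to gate $i>\max\{j,d\}$ with weight $W_{ij}$.
\item The gates carrying $F$ are linked to the corresponding input gates of the next round, and the gate carrying $q$ is linked to the brake, all with weight $1$.
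\item Each gate or gate echo $s$ is linked to $c$ and $c'$, with the real weights $\alpha_s,\alpha'_s$ that solve
\begin{equation}\label{eq:balance}
\omega^{-s}+\alpha_s\omega^{-c}+\alpha'_s\omega^{-c'}=0 .
\end{equation}
\end{itemize}

Balanced base-five expansions are unique. So among the numbers $0,\pm5^i$, a nonzero difference $t-s$ determines $(s,t)$ up to the exchange $(s,t)\leftrightarrow(-t,-s)$. The links are therefore consistent. The only unintended links between these slots go into gate echoes, or from balance echoes to gates. Every lag used is less than $2M$ away from $0$ or $Q$, so no link joins a sensor to a slot that is not idle.

\subsubsection{The nonlinearity}

Fix a transcendental $\eta\in(0,1/(16Q^2))$ and put $\lambda=1-\eta$. We call the numbers $\ell\in\lambda^{\Z}$ \emph{levels}. The $Y_t$ are algebraic and nonzero, so the points $\ell Y_t$ with $0\le t<Q/2$ are distinct. Let $Z$ be the closed set formed by these points and $0$.

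\begin{lem}\label{lem:rigid}
If $\zeta\ne0$ and $\re(\zeta\omega^k)\in Z$ for all $k$, then $\zeta=\ell\omega^t$ for some level $\ell$ and integer $t$.
\end{lem}
\begin{proof}
The samples $y_k=\re(\zeta\omega^k)$ satisfy $y_{k-1}+y_{k+1}=2Y_1y_k$. Since $Q$ is odd and $\lambda$ is transcendental, $Z$ contains no pair of opposite nonzero numbers. So no sample vanishes. By transcendence again, the recurrence forces all samples to have the same level, which we may take to be $1$.

The $Q$ samples take at most $(Q+1)/2$ values, each at most twice. So one value occurs once and all the others occur twice. The samples sum to zero, as do the $Y_k$, so the single value is $1$. Comparing sums of squares gives $|\zeta|=1$. Hence $\zeta\omega^k=1$ for some $k$.
\end{proof}

Now choose positive constants
\[
w\gg\sigma\gg a\gg\delta\gg r,
\]
each sufficiently small in terms of $Q$, $h$, $\eta$, and those before it. In particular, $|b_j|\le2$. Constants in $O(\cdot)$ depend only on $Q$, $h$, and $\eta$. Constants in $O_*(\cdot)$ may also depend on $a$ and $\delta$. The constant $K$ may depend on all of these choices.

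The function $D$ is continuous and equals $\eta y$, except for the following modifications.
\begin{itemize}
\item At the sensor value $Y_{3M}$ it has a \emph{notch}: $D(Y_{3M})=0$, and $D$ is affine on the two adjacent intervals of length $r$.
\item At every other $Y_t$ it has a \emph{plateau}: $D=0$ on $[Y_t-w,Y_t+w]$, and $D$ is affine on the two adjacent intervals of length $w$.
\item The plateaus of the gate, balance, and brake slots carry a bump. With $S=2+\sum_j|h_j|$, we set
\[
D(Y_t+a\delta s)=\begin{cases}\delta\sat(\beta_i+s)&\text{for gate }i,\\ \delta s&\text{for a balance slot},\\ \eta\clip(s)&\text{for the brake},\end{cases}\qquad|s|\le S.
\]
Here $\beta_i=0$ for $i\le d$. The bump tapers affinely to zero at $|s|=S+1$.
\end{itemize}
For type (b), this completes the definition. For type (a), we repeat the modifications at every level, so that $D(\ell y)=\ell D(y)$. They occupy disjoint intervals because $w$ is small. In both cases,
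\begin{equation}\label{eq:sector}
|D(y)|\le2\eta|y|,\qquad 2yD(y)\ge\eta^{-1}D(y)^2-O(\delta)y^2,
\end{equation}
since $yD(y)\ge0$ outside the gate and balance bumps.

Set $\Delta(y)=D(y)-\eta y$, and absorb the term $\eta y$ into the plant. The plant does not depend on $L$. The slopes of $\Delta$ and its numbers of pieces are bounded as required.

\subsubsection{One round}

A disturbance $g$ on the state of \eqref{eq:loop} adds a term to the equation for $\zeta_{k+1}$ and a term to the equation for $y_k$. Let $n_k$ be the sum of their magnitudes, so that $\|n\|=O(\|g\|)$. From zero initial state, the actual state differs from $(\zeta_k,u_{k-1},\dots,u_{k-Q+1})$ by a signal of norm $O(\|g\|)$.

Consider a round at level $1$ that starts from $\zeta=(1+e)\omega^{-3M}$. Let $\nu$ be the sum of $n_k$ over the round. Let $\delta z$, with $z\in[-1,1]^d$, be the outputs of the gates that carried $F$ in the previous round. Suppose that all idle outputs of both rounds vanish. Then the terms $Y_j$ in $b_j$ cancel the effect of the current round on $\re\zeta$. At every slot $t$ that is not idle, we get
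\begin{equation}\label{eq:slot}
y_t=Y_t+\re(e\omega^t)+a\sum_jh_ju_{t-j}+O(\nu).
\end{equation}

Suppose also that $|e|+\nu=O(r)$ and that the inputs at the gate echoes lie on their plateaus, so that their outputs have magnitude at most $\delta$. The balance echoes receive no links, so their outputs are $O_*(|e|+\nu)$. The gates therefore evaluate the circuit at $z$, scaled by $\delta$, with errors $O_*(|e|+\nu)$. Up to such errors, the brake outputs $\eta q(z)$, and by \eqref{eq:balance} the balance slots cancel the effect on $\zeta$ of the gates and their echoes. The choice of $S$ keeps the gate, balance, and brake inputs in the range $|s|\le S$. The data for the next round are thus
\begin{equation}\label{eq:round}
\begin{aligned}
z^+&=F(z)+O_*(|e|+\nu),\\
e^+&=e-\eta q(z)-\textstyle\sum_{t=\pm3M}\omega^{-t}u_t+O_*(|e|+\nu).
\end{aligned}
\end{equation}

\subsubsection{The slow orbit}

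Let $g=0$. Start from $\zeta=\omega^{-3M}$ with zero past outputs, so that $|x_0|=1$, $e=0$, and $z=0$. We verify the assumptions above by induction over the slots.

By \eqref{eq:slot}, the sensors output zero. The brake outputs $0$ or $\eta$, by Proposition~\ref{prop:timer}\,i). All other outputs are $O(\delta)$. Hence every $y_t$ is within $O(a+\delta)$ of $Y_t$, except that after a brake output of $\eta$, the inputs at slots $t>6M$ are that close to $\lambda Y_t$. For type (a), all inputs other than those of the sensors therefore lie on plateaus, and the idle outputs vanish.

So \eqref{eq:round} holds without error terms. The oscillator keeps its level for $T$ rounds, and then starts a round at $\lambda\omega^{-3M}$ with $z=0$. By scaling, the argument repeats at each lower level, and
\begin{equation}\label{eq:slow}
|x_k|\ge|\zeta_k|\ge\tfrac12\lambda^{k/(QT)}\qquad\text{for all }k.
\end{equation}
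For type (b), the orbit is the same until the brake first acts. So $|x_k|\ge\frac12$ for $k\le Q(T-1)$.

\subsubsection{Quiet intervals}

We now turn to arbitrary disturbed trajectories. Call time $k$ \emph{quiet} if $\zeta_k\ne0$, $|u_k|\le2\sigma|\zeta_k|$, and $n_k\le2r|\zeta_k|$. A round is an \emph{inner} round of an interval $I$ if it lies in $I$ and starts at least $2Q$ steps after $I$ does.

\begin{lem}\label{lem:lock}
Let $I$ be an interval of at least $4Q$ quiet times. There are a level $\ell$ and a division of time into rounds such that $|\zeta_k|=\ell(1+O(\sigma))$ on $I$, and $|\zeta_k|=\ell(1+O(r))$ at the start of each inner round. Moreover,
\[
|I|\,\ell^2\le KT\Bigl(\ell^2+\sum_{k\in I}n_k^2\Bigr).
\]
\end{lem}
\begin{proof}
Let $[k-Q,k+Q)\subset I$. For $0\le j<Q$, quietness gives $y_{k+j}=\re(\zeta_k\omega^j)+O(\sigma)|\zeta_k|$. Either $y_{k+j}$ lies in an interval where $D$ was modified, or $|y_{k+j}|=|u_{k+j}|/\eta=O(\sigma)|\zeta_k|$. So each $\re(\zeta_k\omega^j)$ is within $O(w)|\zeta_k|$ of $Z$. By Lemma~\ref{lem:rigid}, scaling, and compactness, $|\zeta_k-\ell\omega^t|\le\epsilon\ell$ for some $\ell$ and $t$, where $\epsilon\to0$ as $w\to0$. For small $w$, both $\ell$ and $t-k \bmod Q$ are independent of $k$. This fixes the rounds.

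The inputs at the sensor slots are close to $\ell Y_{3M}$, where $D(y)=\eta y$ outside the notch. Since $\sigma\ll\eta$, quietness forces them into the notch. For type (b) this implies $\ell=1$, and for type (a) we rescale to $\ell=1$.

The two functionals $\re(\,\cdot\;\omega^{\pm3M})$ are linearly independent. The two sensor readings therefore improve the estimate to $|\zeta_k-\omega^t|=O(\sigma)$. Since $\sigma\ll w$, all inputs other than those of the sensors lie on their plateaus, apart from the first $Q$ times of $I$. Thus \eqref{eq:slot} holds in each inner round. At the sensors it gives $|e|=O(r)$, and so \eqref{eq:round} holds as well.

Inside the notch, $D(y)\ge\frac{\eta}{4r}|y-Y_{3M}|$. Hence $|e|\le O(r)(u_{-3M}+u_{3M})+O(\nu)$. Take real parts in \eqref{eq:round} and use $Y_{3M}\ge\frac12$. The constants in $O_*$ do not depend on $r$, so for small $r$ we obtain
\[
|e^+|\ge-\re e^+\ge3|e|+\eta q(z)-K\nu .
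\]
Take $\ell_2$ norms over the inner rounds. The last $e^+$ is bounded, so $\|e\|+\|q(z)\|\le K(1+\|\nu\|)$. By \eqref{eq:round}, the same bound holds for $\|z^+-F(z)\|$. Proposition~\ref{prop:timer}\,ii) now shows that there are at most $KT(1+\|\nu\|^2)$ inner rounds.
\end{proof}

\subsubsection{The gain}

Define
\[
E_k=|\zeta_k|^2+2\sum_{j=1}^{Q-1}(Q-j)u_{k-j}^2,\qquad U_k=\sum_{j=1}^{Q-1}u_{k-j}^2 .
\]
Without disturbance, \eqref{eq:loop} and $|b_j|\le2$ give $E_{k+1}-E_k\le-2u_ky_k+6Qu_k^2-U_k$. Under the linear feedback $u=\eta y$, this forces $u_k\to0$, hence $\re\zeta_k\to0$ and $\zeta_k\to0$. So the plant is stable. For the disturbed nonlinear loop, \eqref{eq:sector} gives
\begin{equation}\label{eq:energy}
E_{k+1}-E_k\le-10Q^2u_k^2-U_k+O\bigl(\delta E_k+n_k\sqrt{E_k}+n_k^2\bigr).
\end{equation}

Let $x_0=0$ and $g\in\ell_2$. Put $s=Q^2\sigma^2$, and cut time into blocks of length $4Q$. The block starting at $k$ is \emph{noisy} if the sum of $n_j^2$ over it is at least $r^2E_k$. In particular, the first block is noisy. Any other block is \emph{decaying} if $E_{k+4Q}\le(1-5s)E_k$, and \emph{locked} otherwise.

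In a block that is not noisy, the error terms in \eqref{eq:energy} total $O(\delta)E_k$. In a locked block, therefore, $\sum_j(10Q^2u_j^2+U_j)\le6sE_k$. It follows that $|u_j|\le\sigma\sqrt{E_k}$ throughout the block, and that both $E_j$ and $|\zeta_j|^2$ equal $(1+O(\sigma^2))E_k$. So every time in a locked block is quiet.

Consider a maximal stretch of locked blocks. By Lemma~\ref{lem:lock}, it is finite and has a level $\ell$. Its first and last blocks each contain the start of an inner round, at least $2Q$ steps into the block. At such a time the past outputs contribute at most $s(1+O(\sigma))\ell^2$ to $E$, so
\[
(1-O(r))\,\ell^2\le E\le(1+2s)\,\ell^2 .
\]
Within either block, $E$ can increase by only $O(\delta)\ell^2$. Hence the whole stretch multiplies $E$ by at most $1+3s$.

Now list the blocks that are not locked, in order. Let $\mathcal E_i$ be the initial value of $E$ in the $i$th one, and let $\mathcal N_i$ be the sum of $n_k^2$ over it. In a noisy block, $E\le K\mathcal N_i$ up to its end. Since $(1+3s)(1-5s)\le1-2s$, we have
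\[
\mathcal E_{i+1}\le(1-2s)\,\mathcal E_i+K\mathcal N_i,\qquad\mathcal E_1=0 .
\]
Thus $\sum_i\mathcal E_i\le K\|n\|^2$, and these blocks contribute at most $K\|n\|^2$ to $\sum_kE_k$.

Each locked stretch directly follows one of these blocks, and its level satisfies $\ell^2\le K(\mathcal E_i+\mathcal N_i)$. So the sum of $\ell^2$ over all stretches is at most $K\|n\|^2$. By Lemma~\ref{lem:lock}, the stretches contribute at most $KT\|n\|^2$ to $\sum_kE_k$. Altogether,
\[
\|x\|^2\le K_0T\|g\|^2
\]
for a constant $K_0$ independent of $L$.

Given a large $\gamma$, take the largest $L$ with $K_0T\le\gamma^2$. Consecutive values of $T$ have bounded ratio, so $T\ge\gamma^2/K$. The gain is at most $\gamma$, and \eqref{eq:slow} and the bound following it give (a) and (b). \qed

\end{document}
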